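# Fractional Quantum Hamiltonian Descent: A Near-Optimal Speedup for Monotone and Sparse Convex Optimization on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing an $\ell_\infty$-Lipschitz convex function over the $d$-dimensional cube to small constant accuracy takes $\Theta(d)$ classical queries, even when subgradients are available. We show that a variant of Quantum Hamiltonian Descent (QHD) is quadratically faster on two classes of such functions. If the unknown function is nondecreasing in each coordinate, its sum with a known Lipschitz polyhedral convex function can be minimized to accuracy $\epsilon$ with $\widetilde O(\sqrt d/\epsilon)$ quantum value queries. If it is a supremum of affine functions of at most $s$ variables each, $\widetilde O(s2^s\sqrt d/\epsilon)$ queries suffice, with no monotonicity assumption. Consequently, a submodular function on $d$ elements with integer values in $[-M,M]$ can be minimized exactly with $2^{O(M)}\widetilde O(\sqrt d)$ queries. For constant $s$, $M$ and $\epsilon\le 1/20$, these bounds are optimal up to logarithmic factors, and every classical algorithm needs $\Omega(d)$ queries. The algorithm replaces the Laplacian in QHD by a fractional kinetic operator of order just below one. Its cost is controlled by a commutator inequality that holds for every bounded, nonnegative, monotone potential.

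## 1 Introduction

Non-smooth convex objectives appear whenever a cost is the worst of many terms, as with the congestion of a network or the violation of a system of inequalities. We study the problem

$$
\min_{x\in[0,1]^d} f(x)+g(x). \tag{1.1}
$$

Here $f\colon\mathbb R^d\to\mathbb R$ is convex, $1$-Lipschitz, and accessible only through an oracle. The function $g(x)=\max_{i\le N}(\langle a_i,x\rangle+b_i)$ is known, and $\|a_i\|_1\le1$. Lipschitz constants and diameters always refer to the $\ell_\infty$ norm.

Classically, the center of gravity method solves (1.1) to accuracy $\epsilon$ with $O(d\log(1/\epsilon))$ subgradient queries, and linear dependence on $d$ is necessary [3]. Known quantum algorithms use $\widetilde O(d)$ value queries [5, 6]. They remove the need for subgradients, but do not improve on a classical algorithm that has them.

Quantum Hamiltonian Descent [2] instead evolves a quantum particle in the potential $f$. Leng et al. [1] studied it for non-smooth objectives. Their experiments suggest that discrete-time QHD needs about $\epsilon^{-3/2}$ iterations, against $\epsilon^{-2}$ for the subgradient method. They noted that the quantum lower bound of Garg et al. [4] requires very large dimension, and asked whether QHD beats classical algorithms in some regime of $d$ and $\epsilon$.

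**Our results.** We show that a modified QHD does, and that on the classes below its advantage in $d$ is essentially the largest possible. Call $f$ *monotone* if it is nondecreasing in every coordinate. Call it *$s$-sparse* if $f(x)=\sup_i(\langle w_i,x\rangle+\beta_i)$, where $\|w_i\|_1\le1$ and each $w_i$ has at most $s$ nonzero entries. The pieces and their supports are unknown.

- For monotone $f$, problem (1.1) takes $\widetilde O(\sqrt d/\epsilon)$ quantum value queries (Theorem 9). As many membership queries suffice for linear optimization, to additive error $\epsilon$, over a down-closed convex subset of the cube (Corollary 10).
- An $s$-sparse function can be minimized over the cube with $\widetilde O(s2^s\sqrt d/\epsilon)$ value queries (Theorem 11).
- A submodular function with integer values in $[-M,M]$ can be minimized exactly with $2^{O(M)}\widetilde O(\sqrt d)$ queries (Theorem 12).
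- Each problem requires $\Omega(\sqrt d)$ quantum queries and $\Omega(d)$ classical queries, already for $s=M=1$ and $\epsilon=1/20$ (Theorem 14).

| Class | Classical | Best published quantum bound known to us | Quantum complexity proved here |
|---|---|---|---|
| Monotone | $\Theta(d)$ [3] | $\widetilde O(d)$ [5, 6] | $\widetilde\Theta(\sqrt d)$ |
| $s$-sparse | $\Theta(d)$ [3] | $\widetilde O(d)$ [5, 6] | $\widetilde\Theta(\sqrt d)$ |
| Bounded integer submodular | $\widetilde\Theta(d)$ [14] | $\widetilde O(d)$ [14] | $\widetilde\Theta(\sqrt d)$ |

*Table 1. Query complexity for constant $s$, $M$ and $\epsilon\le1/20$. In the first two rows, classical algorithms receive subgradients.*

**Technical summary.** The particle is pushed by a known potential $V$ against a steep wall $W$ that encodes $f$. Only $W$ costs queries.

- *Convergence.* The kinetic energy $K$ behaves like $\sum_j|p_j|^\alpha$ with $\alpha$ just below one, so it controls $\|p\|_1$. A virial identity then gives descent in a time that depends only logarithmically on $d$.
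- *Cost.* We simulate the dynamics at a cost governed by the mean square of $W$ in the evolving state. The energy has order $d$, and we need the *square* of $W$ to have that order too. For this we write $K$ as the Hermitian part of a one-sided jump operator $D=K+iA$. Monotonicity gives $\operatorname{Re}\langle W\Psi,D\Psi\rangle\ge0$. As a result, the wall increases $\langle A\rangle$ at a rate of about $\|W\Psi\|^2$, while the energy keeps $\langle A\rangle$ bounded.
- *Sparse objectives.* The maximum of a convex function over a box increases with the box. For an $s$-sparse function, this maximum can be computed from $O(s2^s\log d)$ corners.

**Organization.** Sections 2 and 3 cover related work and QHD. Section 4 analyzes the continuous-time dynamics. Section 5 gives the algorithm, its applications and the lower bounds. Appendix A contains the analytic and discretization estimates.

## 2 Related work

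**Quantum algorithms for discrete optimization.** The closest earlier result is Belovs's group testing algorithm [11], which finds a hidden set of size $k$ with $O(\sqrt k)$ queries. Garg et al. [4] used it to minimize the functions $\max_j\xi_jx_j$, with hidden signs $\xi_j$, in $O(\sqrt d)$ queries. These are particular $1$-sparse functions. Our results extend that speedup to whole classes of convex functions, by a different method.

For bounded integer submodular functions, Chakrabarty et al. [14] gave a classical algorithm with $\widetilde O(dM^3)$ queries, improved to $\widetilde O(dM^2)$ in [15]. The quantum algorithm of [16] has complexity $\widetilde O(d^{5/4})$ at constant accuracy.

**Quantum algorithms for continuous optimization.** For Euclidean Lipschitz constant $G_2$ and radius $R_2$, simulating QHD gives $\widetilde O(d^{3/2}(G_2R_2/\epsilon)^2)$ value queries [9]. The quantum subgradient method gives $\widetilde O((G_2R_2/\epsilon)^2)$ [10], which is $\widetilde O(d/\epsilon^2)$ for (1.1). Lower bounds of order $\sqrt d$ appear in [5, 6]. Childs [7] and Augustino et al. [8] proved nearly linear and linear lower bounds at inverse-polynomial accuracy. These do not apply at constant accuracy.

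**Techniques.** Matching the kinetic energy to the geometry of the problem is an idea of classical Hamiltonian descent [17]. Restarted frictionless dynamics are analyzed in [18]. Our wall estimate is a positive commutator argument in the tradition of Kato [19], and resembles the boundary identities of Rellich and Pohozaev type for fractional operators [20]. The simulation uses the transducers of Belovs, Jeffery and Yolcu [12]. Chen et al. [13] gave a transducer for a product of Cayley steps, and we use a version whose cost depends on the state.

## 3 An Overview of Quantum Hamiltonian Descent

Write $p_j=-i\partial_j$. The QHD dynamics of [1, 2] are generated by

$$
\frac1{2\lambda(t)}\sum_jp_j^2+\lambda(t)f(x)
$$

for an increasing schedule $\lambda$. The convergence proofs for convex $f$ rest on the inequality $\langle\nabla f(x),x-x^*\rangle\ge f(x)-f(x^*)$, applied to the derivative of the observable $(x-x^*)\cdot p$. We keep this argument, but change the kinetic term and the way $f$ enters the potential. Restarts take the place of the schedule.

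Our algorithms use the evaluation oracle $|x\rangle|0\rangle\mapsto|x\rangle|\hat f(x)\rangle$ and its inverse, where $\hat f$ approximates $f$. Inverse-polynomial accuracy suffices. Unless stated otherwise, algorithms succeed with probability at least $2/3$. We assume $d\ge2$ and $\epsilon\le1/2$.

The letter $C$ denotes absolute constants, $\|\cdot\|$ is the $L^2$ norm, and $\langle O\rangle=\langle\Psi_t,O\Psi_t\rangle$. Inner products are antilinear in the first argument.

## 4 Continuous-time Fractional QHD

### 4.1 Formulation

We work in rescaled units, under the following assumption.

> **(S)** The function $f$ is convex, monotone and $1$-Lipschitz. The function $\phi(x)=\ln\sum_{i\le N}e^{\langle a_i,x\rangle+b_i}$ is known, with $\|a_i\|_1\le1$. The sum $G=f+\phi$ has a minimizer $x^*\in\mathbb R^d$. We are given $x^0$ and $R\ge1$ with $\|x^0-x^*\|_\infty\le R$.

Set $\Delta=G(x^0)-G(x^*)$, $n=d+1$ and $T=R$. Fix $B\ge\max\{B_0,nR\}$ and put $L=\ln B$. Here $B_0$ is a sufficiently large absolute constant, on which the constants $C$ do not depend.

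**Kinetic operator.** Let $\alpha=1-1/L$ and $d\nu(r)=r^{-1-\alpha}dr$ on $(0,1]$, so that $\int r\,d\nu=L$. On $H^1(\mathbb R^n)$ define

$$
(D\psi)(y)=\sum_j\int\big(\psi(y)-\psi(y+re_j)\big)\,d\nu(r).
$$

Then $D=K+iA$, where $K=\sum_jk(p_j)$, $A=\sum_j\tilde k(p_j)$, and

$$
k(p)=\int(1-\cos rp)\,d\nu(r),\qquad \tilde k(p)=-\int\sin(rp)\,d\nu(r).
$$

We will use

$$
|k'|\le L,\qquad pk'(p)\le k(p)+2,\qquad 0\le k(p)\le C|p|, \tag{4.1}
$$

$$
|\tilde k(p)|\le CL\,(1+k(p)),\qquad |p|\le C(1+k(p))+B^{-50}p^2. \tag{4.2}
$$

The first bound follows from $\int r\,d\nu=L$. For the others, write $k(p)=|p|^\alpha\int_0^{|p|}(1-\cos u)u^{-1-\alpha}du$. This gives

$$
pk'=\alpha k+1-\cos p,\qquad k\le C\min\{p^2,|p|^\alpha\},\qquad |p|^\alpha\le C(1+k).
$$

The same substitution gives $|\tilde k|\le(L+1/\alpha)|p|^\alpha$. Finally, $|p|\le e^{50}|p|^\alpha$ whenever $|p|\le B^{50}$.

**Potentials.** Write $y=(y_0,\bar y)\in\mathbb R\times\mathbb R^d$ and set

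$$
F(y)=f(x^0+\bar y)-f(x^0)+y_0-3,\qquad \Phi(y)=\phi(x^0+\bar y)-\phi(x^0)-y_0.
$$

Both functions are convex, $F$ is monotone, and

$$
G(x^0+\bar y)-G(x^0)=F(y)+\Phi(y)+3. \tag{4.3}
$$

Let $\omega(u)=B^{20}\ln(1+B^{-20}e^u)$. This is an exponential that becomes linear for large $u$. Its derivative is increasing, $0<\omega'\le\omega\le e^u$, and $\omega'\le B^{20}$. Define

$$
V=n\,\omega(\Phi),\qquad W=\min\{B^2,\,B^4F_+\},\qquad H=K+V+W.
$$

Almost everywhere, $\nabla W=W'\nabla F$, where $W'=B^4\,\mathbf 1\{0<F<B^{-2}\}$. Considering separately the ramp and the region above it gives

$$
W\le B^{-2}(W'+W^2). \tag{4.4}
$$

The function $\Phi$ is a log-sum-exp of affine functions with coefficient vectors $\tilde a_i=(-1,a_i)$. Let $\pi_i(y)$ be its softmax weights, and let $\mu_j(y)=\sum_i\pi_i(y)|\tilde a_{ij}|$. Then $\sum_j\mu_j\le2$.

If $\|y'-y\|_\infty\le1$, then $\pi_i(y')\le e^4\pi_i(y)$ and $V(y')\le e^2V(y)$. Hence

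$$
|\partial_jV(y')|\le e^6\mu_j(y)V(y)\qquad\text{whenever }\|y'-y\|_\infty\le1. \tag{4.5}
$$

**Initial state.** With $\ell_j=(1+n\mu_j(0))^{-1/2}$, let

$$
\Psi_0(y)=\prod_j\ell_j^{-1/2}\cos\Big(\frac{\pi y_j}{2\ell_j}\Big)\mathbf 1\{|y_j|\le\ell_j\},\qquad \Psi_t=e^{-itH}\Psi_0.
$$

Appendix A.1 justifies the differentiations below. It needs only that the potential is Lipschitz.

### 4.2 Convergence analysis

**Theorem 1.** *Assume (S). There is an absolute constant $C_*\ge2$ such that the following hold.*

1. *The wall satisfies $\int_0^T\|W\Psi_t\|^2dt\le CLnT$.*
2. *Let $t$ be uniform in $[0,T]$, and draw $Y$ from $|\Psi_t|^2$. If $\Delta\ge C_*L$, then $G(x^0+\bar Y)\le G(x^0)-2$ with probability at least $0.9$.*

*Proof.* Let $E=\langle H\rangle$. Lemmas 2–4 below show that $E\le Cn$ and

$$
\int_0^T\big\langle n\Delta\,\omega'(\Phi)+3W'\big\rangle\,dt\le CLnT, \tag{4.6}
$$

$$
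\frac d{dt}\langle A\rangle\ge\|W\Psi_t\|^2-2E\langle W\rangle-CLn. \tag{4.7}
$$

Since $2EB^{-2}\le1/2$, inequalities (4.4) and (4.7) give

$$
\frac d{dt}\langle A\rangle\ge\tfrac12\|W\Psi_t\|^2-\tfrac12\langle W'\rangle-CLn.
$$

By (4.2), $|\langle A\rangle|\le CL(n+E)\le CLn$ at all times. Integrating, and using (4.6) and $T\ge1$, proves part 1.

For part 2, (4.6) gives $\mathbb E\,\omega'(\Phi(Y))\le CL/\Delta$. Since $\omega'(-6)\ge e^{-7}$, Markov's inequality gives $\Pr[\Phi(Y)>-6]\le0.05$ when $C_*$ is large. Also $\Pr[F(Y)>1]\le E/B^2\le0.05$. Outside these two events, the right side of (4.3) is at most $-2$. ∎

**Lemma 2 (Energy).** *We have $E\le Cn$ and $\|(H-E)\Psi_t\|^2\le Cn$. In particular, $\langle K\rangle$, $\langle V\rangle$ and $\langle W\rangle$ are at most $Cn$.*

*Proof.* The mean and variance of $H$ are conserved, so take $t=0$. On the support of $\Psi_0$ we have $F\le-1$ and $\Phi\le2$. Thus $W\Psi_0=0$ and $\langle V\rangle\le e^2n$.

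Next, $\|p_j\Psi_0\|=\pi/(2\ell_j)$ and $\sum_j\ell_j^{-1}\le\sum_j\ell_j^{-2}\le3n$. The momenta are independent in a product state. By (4.1), the mean and variance of $K$ are therefore at most $Cn$.

The positions are also independent. By (4.5), changing $y_j$ within the support changes $V$ by at most $Cn\ell_j\mu_j(0)$. The Efron–Stein inequality gives

$$
\operatorname{Var}V\le C\sum_jn^2\ell_j^2\mu_j(0)^2\le C\sum_jn\mu_j(0)\le Cn.
$$

The triangle inequality now bounds the variance of $H$. The last claim holds because $K,V,W\ge0$. ∎

**Lemma 3 (Virial estimate).** *Inequality (4.6) holds.*

*Proof.* Let $z=(f(x^0)-f(x^*),\,x^*-x^0)$. Then $\|z\|_\infty\le R$, $F(z)=-3$ and $\Phi(z)=-\Delta$. Define

$$
X(t)=\sum_j\operatorname{Re}\big\langle(y_j-z_j)\Psi_t,\,p_j\Psi_t\big\rangle.
$$

The Heisenberg equations give

$$
\dot X=\sum_j\langle p_jk'(p_j)\rangle-\big\langle(y-z)\cdot\nabla(V+W)\big\rangle.
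$$

The first sum is at most $Cn$, by (4.1) and Lemma 2. By convexity, almost everywhere,

$$
(y-z)\cdot\nabla W\ge W'\,(F+3)\ge3W',
$$

$$
(y-z)\cdot\nabla V\ge n\,\omega'(\Phi)(\Phi+\Delta)\ge n\Delta\,\omega'(\Phi)-n.
$$

The last step uses $u\,\omega'(u)\ge-1/e$. Appendix A.2 shows that $|X(t)|\le CLnR$ on $[0,T]$. Integrating over this interval proves the claim, since $T=R$. ∎

The next lemma is the only place where monotonicity is used.

**Lemma 4 (Commutator estimate).** *Inequality (4.7) holds.*

*Proof.* Write $\Psi=\Psi_t$. Since $K$ and $A$ are real Fourier multipliers,

$$
\frac d{dt}\langle A\rangle=2\operatorname{Re}\langle V\Psi,iA\Psi\rangle+2\operatorname{Re}\langle W\Psi,iA\Psi\rangle. \tag{4.8}
$$

Using $2iA=D-D^*$, the first term equals

$$
\sum_j\iint\big(V(y+re_j)-V(y)\big)\operatorname{Re}\big[\overline{\Psi(y)}\,\Psi(y+re_j)\big]\,dy\,d\nu(r).
$$

By (4.5), the difference of potentials is bounded in absolute value by $e^6r\mu_jV$, evaluated at either endpoint. The inequality $2|uv|\le|u|^2+|v|^2$ then bounds this term in absolute value by $e^6L\sum_j\langle\mu_jV\rangle\le CLn$.

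For the second term, use $\operatorname{Re}[\bar u(u-v)]\ge\frac12(|u|^2-|v|^2)$. For every $j$ and $r>0$,

$$
\operatorname{Re}\int W(y)\overline{\Psi(y)}\big(\Psi(y)-\Psi(y+re_j)\big)dy
\ge\frac12\int\big(W(y)-W(y-re_j)\big)|\Psi(y)|^2dy\ge0,
$$

because $W$ is nonnegative and monotone. Hence $\operatorname{Re}\langle W\Psi,D\Psi\rangle\ge0$.

Substituting $iA=D-K$ and $K=H-V-W$, we obtain

$$
\begin{aligned}
2\operatorname{Re}\langle W\Psi,iA\Psi\rangle
&\ge-2\operatorname{Re}\langle W\Psi,K\Psi\rangle\\
&=2\|W\Psi\|^2+2\langle WV\rangle-2E\langle W\rangle-2\operatorname{Re}\langle W\Psi,(H-E)\Psi\rangle\\
&\ge\|W\Psi\|^2-2E\langle W\rangle-\|(H-E)\Psi\|^2.
\end{aligned}
$$

Lemma 2 bounds the last term by $Cn$. ∎

## 5 Discrete-time Fractional QHD

### 5.1 Quantum algorithm and complexity analysis

We allow the oracle to overestimate $f$ arbitrarily where $G$ is large. This will be needed for sparse objectives. Precisely, we assume that $\hat f$ is measurable and

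$$
\hat f\ge f-B^{-11}\ \text{ everywhere},\qquad \hat f\le f+B^{-11}\ \text{ on }\{G\le G(x^0)+21L\}. \tag{5.1}
$$

Let $\hat W$ be the wall computed from $\hat f$. Choose a step $h\in[B^{-31},B^{-30}]$ with $T/h$ an integer. Choose a period $P\in[B^{63},2B^{63}]$ with $P^2/2\pi$ a power of two.

Restrict $V$, $\hat W$ and the symbol of $K$ to $[-P/2,P/2)^n$, and extend them periodically. Call the resulting operators $V^\circ$, $W^\circ$ and $K^\circ$. With $\operatorname{Cay}(\zeta)=(1-\zeta)/(1+\zeta)$, define

$$
\psi_0=\Psi_0,\qquad \psi_{m+1}=U_0\operatorname{Cay}(ihW^\circ/2)\,\psi_m,\qquad U_0=e^{-ihK^\circ}e^{-ihV^\circ}. \tag{5.2}
$$

The algorithm prepares these states with far fewer queries than there are steps.

> **Algorithm 1: One round of fractional QHD**
>
> **Classical inputs:** $\phi$, $x^0$, $R$, $B$.
> **Quantum input:** the oracle for $\hat f$.
> **Output:** a proposed point.
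>
> 1. Draw $J$ uniformly from $\{0,\dots,T/h-1\}$.
> 2. Prepare $\psi_0$, and convert it to $\psi_J$ using Lemma 7 with $\Omega=\sqrt{nL}$.
> 3. Measure the position $Y$ modulo $P$, in $[-P/2,P/2)^n$, and return $x^0+\bar Y$.

**Proposition 5.** *Assume (S) and (5.1). Algorithm 1 uses $O(R\sqrt{dL})$ queries and $\operatorname{poly}(B,N)$ gates. If $\Delta\ge C_*L$, its output lowers $G$ by at least $2$ with probability at least $1/2$.*

*Proof.* Theorem 1 and Lemma 6 give

$$
h\sum_{m<J}\big(\Omega^2+\|W^\circ\psi_m\|^2\big)\le CLnT.
$$

Lemma 7 therefore uses $O(T\sqrt{nL})$ applications of $\operatorname{Cay}(iW^\circ/\Omega)$. Each takes two queries, one to compute $\hat f$ and one to uncompute it. Appendix A.4 implements the circuit on qubits.

The ideal success probability is at least $0.9$. Discretization, Lemma 7 and gate approximation each reduce it by at most $0.1$. ∎

**Lemma 6.** *For $m<T/h$ and $t\in[mh,(m+1)h]$,*

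$$
\|\psi_m-\Psi_t\|\le B^{-4},\qquad \|W^\circ\psi_m\|\le\|W\Psi_t\|+1.
$$

The proof is in Appendix A.3.

**Lemma 7.** *Let $\Omega>0$ and $S$ be known, with $h\sum_{m<J}(\Omega^2+\|W^\circ\psi_m\|^2)\le S$. Then $\psi_J$, tensored with a fixed ancilla state, can be prepared to error $0.1$ with $O(1+S/\Omega)$ controlled applications of $Q=\operatorname{Cay}(iW^\circ/\Omega)$.*

*Proof.* Put

$$
\zeta=\frac{iW^\circ}{\Omega},\quad \theta=\frac{h\Omega}2,\quad \varrho=\frac{1-\theta}{1+\theta},\quad \tau=\frac{2\sqrt\theta}{1+\theta},\quad v_m=\sqrt\theta\,\frac{1+\zeta}{1+\theta\zeta}\,\psi_m.
$$

Then $\varrho^2+\tau^2=1$, and direct substitution gives

$$
\begin{pmatrix}\varrho&\tau\\ \tau&-\varrho\end{pmatrix}
\begin{pmatrix}\psi_m\\ Qv_m\end{pmatrix}
=\begin{pmatrix}\operatorname{Cay}(\theta\zeta)\psi_m\\ v_m\end{pmatrix}. \tag{5.3}
$$

Take the direct sum of one main copy of the state space and $J$ auxiliary copies. Define a unitary $\mathcal T$ as follows. First apply $Q$ to all auxiliary summands, which is a single controlled application. Then, for $m=0,\dots,J-1$, apply the matrix in (5.3) to the main and $m$-th summands, followed by $U_0$ on the main summand.

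With $v=\bigoplus_mv_m$, we get

$$
\mathcal T(\psi_0\oplus v)=\psi_J\oplus v,\qquad \|v\|^2\le\theta\sum_{m<J}\big(1+\|\zeta\psi_m\|^2\big)\le\frac S{2\Omega}.
$$

We remove $v$ as in [12]. Use $q$ main summands, each holding $\psi_0/\sqrt q$. Apply $\mathcal T$ to each in turn, always with the same auxiliary space.

If that space initially held $v/\sqrt q$, every main summand would become $\psi_J/\sqrt q$, and $v/\sqrt q$ would be returned. Starting with zero instead leaves the final state within $2\|v\|/\sqrt q$ of the desired one. Take $q=\lceil200S/\Omega\rceil+1$. ∎

We now rescale and repeat the round.

**Lemma 8.** *Let $f$ be convex, monotone and $\gamma$-Lipschitz. Let $g$ be a known maximum of $N$ affine $\gamma$-Lipschitz functions, and let $\mathrm{OPT}=\min_{\mathbb R^d}(f+g)$. Suppose we are given $\Delta_0>0$, a point of value at most $\mathrm{OPT}+\Delta_0$, and an upper bound $R_0$ on the diameter of*

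$$
\mathcal S=\{f+g\le\mathrm{OPT}+2\Delta_0\}.
$$

*Assume $\kappa=\gamma R_0/\Delta_0\ge1$, and put $B=B_1(dN\kappa)^2$ for a large absolute constant $B_1$. Suppose that $\hat f\ge f-\Delta_0B^{-12}$ everywhere and $\hat f\le f+\Delta_0B^{-12}$ on $\mathcal S$. Then $O(\kappa\sqrt d\,\ln^{5/2}B)$ queries find a point of value at most $\mathrm{OPT}+\Delta_0/10$, except with probability $1/B$.*

*Proof.* Measure values in units of $\sigma=\Delta_0/(20C_*L)$ and lengths in units of $\sigma/\gamma$. The Lipschitz constants become $1$ and $\Delta_0$ becomes $20C_*L$. The diameter bound becomes $R=20C_*L\kappa$. For large $B_1$, we have $B\ge\max\{B_0,nR\}$, and the oracle tolerance is at most $B^{-11}$.

Replace $g$ by the log-sum-exp $\phi$ of its pieces, so that $g\le\phi\le g+L$. Every point whose $G$-value exceeds the initial one by at most $21L$ lies in $\mathcal S$, since $22L\le20C_*L$. Thus (S) and (5.1) hold at every point no worse than the initial one.

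Run Algorithm 1 a total of $\lceil100C_*L\rceil$ times, accepting a proposal when it lowers $\hat f+\phi$ by at least $1$. By (5.1), accepted proposals lower $G$, and every proposal that lowers $G$ by at least $2$ is accepted.

The initial gap of $G$ is at most $21C_*L$. While the gap is at least $C_*L$, each round lowers it by at least $2$ with conditional probability at least $1/2$. By Hoeffding's inequality, the final gap is below $C_*L$ except with probability $e^{-L}$. The gap of $f+g$ is then at most $(C_*+1)L\le2C_*L$, as required. ∎

### 5.2 Query complexity of optimization

#### 5.2.1 Case I: monotone objectives

**Theorem 9.** *Let $f\colon\mathbb R^d\to\mathbb R$ be convex, monotone and $1$-Lipschitz, and let $g$ be as in (1.1). An $\epsilon$-optimal solution of (1.1) can be found with*

$$
O\Big(\frac{\sqrt d}{\epsilon}\,\log^{5/2}\frac{dN}{\epsilon}\Big)
$$

*quantum value queries and $\operatorname{poly}(d,N,1/\epsilon)$ gates.*

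*Proof.* Let $\operatorname{dist}(x)$ be the $\ell_\infty$ distance from $x$ to the cube, and let $\operatorname{clip}(x)$ be the coordinatewise projection onto it. Replace $g$ by $g+3\operatorname{dist}$, which is a maximum of $N(2d+1)$ affine $4$-Lipschitz functions.

The new objective agrees with the old one on the cube. Everywhere it is at least $(f+g)(\operatorname{clip}(x))+\operatorname{dist}(x)$. Hence the optimum is unchanged, and $\mathcal S$ has diameter at most $9$ whenever $\Delta_0\le2$.

Starting anywhere in the cube, apply Lemma 8 with $\Delta_0=2,\,2/10,\,2/100,\dots$ until the guaranteed gap is at most $\epsilon$. Clip the result. The costs and the failure probabilities are bounded by geometric sums. ∎

**Corollary 10.** *Let $\mathcal K\subseteq[0,1]^d$ be nonempty, compact and convex, and suppose that $0\le x'\le x\in\mathcal K$ implies $x'\in\mathcal K$. Given $c\ge0$ with $\|c\|_1=1$, a point of $\mathcal K$ that maximizes $\langle c,x\rangle$ to additive error $\epsilon$ can be found with $\widetilde O(\sqrt d/\epsilon)$ exact quantum membership queries.*

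*Proof.* The function $f(x)=\min\{t:x-t\mathbf1\in\mathcal K-\mathbb R_+^d\}$ is convex, monotone, $1$-Lipschitz, and nonpositive on $\mathcal K$. Its defining condition is equivalent to $(x-t\mathbf1)_+\in\mathcal K$. Its value lies in $[\max_jx_j-1,\max_jx_j]$, so bisection evaluates it.

Use Theorem 9 to minimize $f(x)-\langle c,x\rangle$ to accuracy $\epsilon/2$. Then find $t\in[f(x),f(x)+\epsilon/2]$ and return $(x-t\mathbf1)_+$. Its objective value is at least $\langle c,x\rangle-t\ge\max_{\mathcal K}\langle c,\cdot\rangle-\epsilon$. ∎

#### 5.2.2 Case II: sparse objectives

A family $\mathcal U\subseteq\{\pm1\}^d$ is *$s$-universal* if it realizes every sign pattern on every set of at most $s$ coordinates. Random sampling and a union bound give such a family with $|\mathcal U|=O(s2^s\log d)$ [21].

**Theorem 11.** *An $s$-sparse function can be minimized over $[0,1]^d$ to accuracy $\epsilon$ with $O\big(s2^s\sqrt d\,\epsilon^{-1}\log^{7/2}(d/\epsilon)\big)$ quantum value queries.*

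*Proof.* For $(u,v)\in\mathbb R^{2d}$, write $x=(u-v)/2$ and $\rho=(u+v)/2$. Split each $w_i$ into its positive and negative parts, and define

$$
f^\uparrow(u,v)=\sup_i\big(\langle w_i^+,u\rangle+\langle w_i^-,v\rangle+\beta_i\big)
=\sup_i\big(\langle w_i,x\rangle+\langle|w_i|,\rho\rangle+\beta_i\big).
$$

This function is convex, monotone and $1$-Lipschitz. As its oracle we use

$$
\hat f^\uparrow(u,v)=\max_{\sigma\in\mathcal U}f(x+\sigma\odot\rho),
$$

where $\odot$ is the coordinatewise product. Some $\sigma\in\mathcal U$ matches the signs of each $w_i$, so $\hat f^\uparrow\ge f^\uparrow$ everywhere. Equality holds when $\rho\ge0$.

Let $\bar f=f+2\operatorname{dist}$, and let $f^*$ be the minimum of $f$ on the cube. Then $\bar f(x)\ge f(\operatorname{clip}(x))+\operatorname{dist}(x)$. Suppose we have a point $x'$ with $\bar f(x')\le f^*+4\delta$, where $\delta\le1/4$. Put

$$
g(u,v)=12\,\|\rho-\delta\mathbf1\|_\infty+2\operatorname{dist}(x).
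$$

This is a maximum of $O(d^2)$ affine $14$-Lipschitz functions. We have

$$
f^\uparrow+g\ge\bar f(x)+11\,\|\rho-\delta\mathbf1\|_\infty, \tag{5.4}
$$

and $f^\uparrow+g\le\bar f(x)+\delta$ when $\rho=\delta\mathbf1$. Thus $f^*\le\mathrm{OPT}\le f^*+\delta$. The point with $x=x'$ and $\rho=\delta\mathbf1$ has gap at most $\Delta_0=5\delta$.

On $\mathcal S$, the left side of (5.4) is at most $f^*+11\delta$. Therefore $0\le\rho\le2\delta\mathbf1$ and $\operatorname{dist}(x)\le3$ there. So $\hat f^\uparrow=f^\uparrow$ on $\mathcal S$, and $\mathcal S$ has diameter at most $8$.

Lemma 8 now returns a point with $\bar f(x)\le f^*+\delta+\delta/2\le f^*+2\delta$. Start anywhere in the cube with $\delta=1/4$, halve $\delta$ until $4\delta\le\epsilon$, and clip the result. Each call to $\hat f^\uparrow$ costs $O(|\mathcal U|)$ queries. ∎

#### 5.2.3 Case III: bounded submodular functions

**Theorem 12.** *Let $\mathsf F\colon2^{[d]}\to\mathbb Z\cap[-M,M]$ be submodular, with $\mathsf F(\varnothing)=0$ and $M\ge1$ an integer. An exact minimizer can be found with $2^{O(M)}\sqrt d\,\log^{O(1)}d$ quantum queries to $\mathsf F$.*

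*Proof.* For an ordering $\pi$ of $[d]$, let $w^\pi$ be the vector of marginal values along $\pi$. We use the following standard facts about the Lovász extension $\bar{\mathsf F}(x)=\max_\pi\langle w^\pi,x\rangle$ [22]:

- The maximum is attained by an ordering that sorts $x$ in decreasing order.
- On the cube, $\bar{\mathsf F}(x)$ is a convex combination of the values of $\mathsf F$ on prefixes of that ordering.
- The minimum of $\bar{\mathsf F}$ on the cube is $\min\mathsf F$.

Submodularity gives $w^\pi(Z)\le\mathsf F(Z)$ for every set $Z$, with equality for $Z=[d]$. The positive entries of $w^\pi$ therefore sum to at most $M$, and $\|w^\pi\|_1\le3M$. Since the entries are integers, $\bar{\mathsf F}/(3M)$ is $3M$-sparse. This sparsity was already used in [14].

Apply Theorem 11 with $\epsilon=1/(6M)$, evaluating $\bar{\mathsf F}$ by Lemma 13. The output satisfies $\bar{\mathsf F}(x)\le\min\mathsf F+1/2$. By integrality, its best prefix is a minimizer, and this prefix can be read from $w^\pi$. ∎

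**Lemma 13.** *Given $\pi$, the vector $w^\pi$ can be computed deterministically with $2^{O(M)}\log^3d$ queries.*

*Proof.* We use bisection, in the spirit of [14]. Regard a $3M$-universal family $\mathcal U$ as a family of subsets, and add $[d]$ to it. For an interval $I$ of $\pi$ with preceding prefix $P_I$, put

$$
\partial_I(Z)=\mathsf F(P_I\cup(Z\cap I))-\mathsf F(P_I).
$$

Flag $I$ if $\partial_I(Z)\ne0$ for some $Z\in\mathcal U$. Submodularity gives $\partial_I(Z)\ge w^\pi(Z\cap I)$, with equality for $Z=[d]$.

If $I$ contains a positive entry of $w^\pi$, it is flagged by a set containing all positive entries and no negative ones. If $I$ contains negative entries but no positive ones, it is flagged by $[d]$. So every interval that meets the support is flagged.

Now fix $Z$ and a collection of disjoint intervals. Within each interval, move the elements of $Z$ to the front, obtaining an ordering $\pi'$. Then $\partial_I(Z)=w^{\pi'}(Z\cap I)$, so $Z$ flags at most $3M$ of these intervals.

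Hence each level of a bisection tree has at most $3M|\mathcal U|$ flagged intervals. Recursing only into these finds the support, and then the entries, with $O(M|\mathcal U|^2\log d)$ queries. ∎

### 5.3 Lower bounds

**Theorem 14.** *For $\epsilon\le1/20$, the problems in Theorem 9, Corollary 10 and Theorems 11–12 require $\Omega(\sqrt d)$ quantum queries and $\Omega(d)$ randomized queries. This holds with linear $g$ and $s=M=1$. In Theorems 9 and 11, it holds even if the oracle also returns a subgradient.*

*Proof.* We use the scanning argument of [4] and the adversary method [23]. Let $m=\lfloor d/2\rfloor$, draw $\xi\in\{0,1\}^m$ uniformly, and mark the elements $(j,\xi_j)$ of $[m]\times\{0,1\}$. Let $O_\xi$ take an ordering of this set and return its first marked element.

A constant number of calls to $O_\xi$ simulates a query to each of the following instances.

- *Monotone.* Take $f(x)=\max_jx_{j,\xi_j}$ and $g(x)=-\frac1{2m}\sum_{j,b}x_{j,b}$. The optimum is $-1/2$, and $f+g\ge-\frac1{2m}\sum_j(x_{j,1-\xi_j}-x_{j,\xi_j})$. So an $\epsilon$-solution has $x_{j,1-\xi_j}>x_{j,\xi_j}$ for at least $0.9m$ indices.
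- *Membership.* Take $\mathcal K=\{x\in[0,1]^{2m}:x_{j,\xi_j}=0\text{ for all }j\}$ and $c=\mathbf1/(2m)$. The same conclusion holds.
- *Sparse.* Take $f(x)=\max_j(1-2\xi_j)(x_j-\xi_j)$. An $\epsilon$-solution rounds to $\xi$.
- *Submodular.* With $\Xi=\{j:\xi_j=1\}$, take $\mathsf F(Z)=\min\{1,|Z\setminus\Xi|\}+\min\{1,|\Xi\setminus Z|\}$, shifted to vanish at $\varnothing$. Its unique minimizer is $\Xi$.

In each case, an algorithm guesses $\xi_j$ with probability at least $0.6$, on average over $j$ and $\xi$.

A classical query can be answered by scanning the ordering and reading bits as needed. Each new bit ends the scan with probability $1/2$. Thus $q$ queries read at most $2q$ bits in expectation, and the guessing probability is at most $1/2+q/m$. Hence $q\ge m/10$.

For a quantum algorithm with states $\varphi_\xi$, let $\mathcal P=\mathbb E_\xi\sum_j|\langle\varphi_\xi,\varphi_{\xi\oplus e_j}\rangle|$. Initially $\mathcal P=m$. At the end, the average trace distance between neighbors is at least $0.2$, so $\mathcal P\le m\sqrt{0.96}$.

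Fix an ordering. If the answers for $\xi$ and $\xi\oplus e_j$ differ, the earlier answer has first coordinate $j$. Each input therefore has the earlier answer in at most one such pair, and the later answer in at most $m$.

Let $u$ and $v$ be the norms of the components that query this ordering, for the earlier and later input respectively. These components change the overlap by at most $2uv\le\sqrt m\,u^2+v^2/\sqrt m$. Summing over orderings and pairs shows that one query changes $\mathcal P$ by at most $4\sqrt m$. ∎

### 5.4 Discussion and limitations

**Comparison with subgradient algorithms.** In Euclidean terms, (1.1) has $G_2=O(1)$ and $R_2=\Theta(\sqrt d)$. The bound of Theorem 9 is $\widetilde O(R_2/\epsilon)$, the square root of the subgradient bound. Its dependence on $\epsilon$ is also better than the $\epsilon^{-3/2}$ extrapolated in [1]. However, our Hamiltonian and discretization differ from those of [1], so we do not prove that extrapolation.

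**Scope.** We do not obtain $\widetilde O(\sqrt d)$ queries for every Lipschitz convex function on the cube. Lemma 4 needs monotonicity, and our reduction to the monotone case is exponential in the sparsity. The lower bounds match only in $d$. For $\epsilon\ll d^{-1/2}$, cutting-plane methods use fewer queries. The gate count in Theorem 9 is a large polynomial, and we claim no speedup in running time.

## 6 Conclusion

With a fractional kinetic operator, QHD gives a provable quadratic advantage over all classical query algorithms for monotone, sparse and bounded integer submodular minimization. At small constant accuracy, constant sparsity and constant range, the quantum query complexity of each problem is $\widetilde\Theta(\sqrt d)$.

Three questions remain open. Does the wall estimate of Theorem 1 hold for all convex objectives? Can the dependence on $s$ and $M$ be made polynomial while keeping the factor $\sqrt d$? What is the optimal dependence on $\epsilon$?

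## A Analysis of the Schrödinger equation

### A.1 Regularity

Let $U=V+W$ and $\Sigma=\{\psi\in H^1:|y|\psi\in L^2\}$. We have $|\partial_jU|\le B^{22}$. Writing $K$ as an integral of translations gives $\|[K,U]\|\le nLB^{22}\le B^{24}$. Hence $\|[e^{-itK},e^{-it'U}]\|\le|tt'|B^{24}$.

The Trotter products therefore converge in norm to a unitary group $e^{-itH}$, with

$$
\|e^{-ihH}-e^{-ihK}e^{-ihU}\|\le h^2B^{24}. \tag{A.1}
$$

By (A.1), the generator agrees with $K+U$ on $\Sigma$. The identities

$$
e^{itK}y_je^{-itK}=y_j+tk'(p_j),\qquad e^{itU}p_je^{-itU}=p_j-t\,\partial_jU
$$

bound the $\Sigma$-norm uniformly along the products. By weak compactness, the group preserves $\Sigma$, and

$$
\|y_j\Psi_t\|,\ \|p_j\Psi_t\|\le B^{24}\qquad(0\le t\le T). \tag{A.2}
$$

Trajectories starting in $\Sigma$ are thus $C^1$ in $L^2$ and weakly continuous in $\Sigma$. This permits differentiation of the matrix elements of $y_j$, $p_j$ and $A$ between two such trajectories. It gives (4.8), and the Heisenberg equations $\dot y_j=k'(p_j)$ and $\dot p_j=-\partial_jU$. Their right sides are bounded operators, so they hold strongly on $\Sigma$. This justifies the formula for $\dot X$.

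### A.2 The bound on $X(t)$

Let $\vartheta=\min\{|y_j|,b\}$ for a constant $b>0$. The translation formula for $K$ gives

$$
\|e^\vartheta Ke^{-\vartheta}-K\|\le\int(e^r-1)\,d\nu\le2L.
$$

Applying Grönwall's inequality and letting $b\to\infty$, we get $\|e^{|y_j|}\Psi_t\|\le e^{1+2Lt}$.

Let $\chi_j$ be $y_j-z_j$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=40LR$. Since $|y_j-z_j-\chi_j|\le e^{|y_j|+R-\Lambda}$,

$$
\|(y_j-z_j-\chi_j)\Psi_t\|\le B^{-36}.
$$

By (A.2), replacing every $y_j-z_j$ by $\chi_j$ changes $X(t)$ by at most $1$.

Next use the identity

$$
\big\||p_j|^{1/2}\psi\big\|^2=\frac1{2\pi}\int_{\mathbb R}\frac{\|\psi(\cdot+re_j)-\psi\|^2}{r^2}\,dr.
$$

The function $\chi_j$ is bounded by $\Lambda$, and its increments are bounded by $\min\{|r|,2\Lambda\}$. Therefore $\||p_j|^{1/2}\chi_j\Psi_t\|^2\le2\Lambda^2\langle|p_j|\rangle+C\Lambda$. Cauchy–Schwarz gives

$$
|\langle\chi_j\Psi_t,p_j\Psi_t\rangle|\le C\Lambda\,(\langle|p_j|\rangle+1).
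$$

Finally, (4.2), (A.2) and Lemma 2 give $\sum_j\langle|p_j|\rangle\le Cn$. Summing over $j$ yields $|X(t)|\le CLnR$.

### A.3 Proof of Lemma 6

We first bound the oracle error. Where both inequalities in (5.1) apply, $|\hat W-W|\le2B^{-7}$. Elsewhere, (4.3) shows that $F\ge1$ or $\Phi\ge20L$.

If $F\ge1$, the lower bound on $\hat f$ gives $\hat W=W=B^2$. If $\Phi\ge20L$, then $V\ge nB^{20}\ln2$, so this region has probability at most $CB^{-20}$ by Lemma 2. Both walls take values in $[0,B^2]$. Hence

$$
\|(\hat W-W)\Psi_t\|\le2B^{-7}+CB^{-8}\le B^{-6}. \tag{A.3}
$$

Now apply $e^{-ihH}$ to $\Psi_t$, and transform it into one step of (5.2) by the following replacements.

| Replacement | Error at most | Reason |
|---|---|---|
| Split $e^{-ihH}$ | $h^2B^{24}$ | (A.1) |
| Make the symbol of $K$ periodic | $B^{26}/P$ | (A.2) and Chebyshev's inequality |
| Replace $e^{-ihW}$ by $\operatorname{Cay}(ihW/2)$ | $h^2B^4$ | Taylor's theorem |
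| Replace $W$ by $\hat W$ | $hB^{-6}$ | (A.3) |
| Make $V$ and $\hat W$ periodic | $B^{26}/P$ | (A.2) and Chebyshev's inequality |

Each error is at most $hB^{-6}$. All steps are unitary, so $\|\psi_m-\Psi_{mh}\|\le5TB^{-6}\le5B^{-5}$. Also $\|\Psi_t-\Psi_{mh}\|\le h\|H\Psi_0\|\le Chn$ for $t\in[mh,(m+1)h]$. This proves the first claim.

The second claim follows from $\|W^\circ\|_\infty\le B^2$ and $\|(W^\circ-W)\Psi_t\|\le B^{-6}+B^{28}/P$. ∎

### A.4 Implementation on qubits

Put $a=2\pi/P$ and $q=P/a$, which is a power of two. For $u,\eta\in[0,a)^n$ and $m\in\mathbb Z_q^n$, define the Zak transform [24]

$$
(\mathcal Z\psi)(u,\eta,m)=\sum_{l\in\mathbb Z^n}e^{-i\eta\cdot(u+am+Pl)}\,\psi(u+am+Pl).
$$

By Parseval's identity, it is unitary after normalization.

A $P$-periodic function of position acts by multiplication by its value at $u+am$. The translation $e^{iap_j}$ acts as $e^{ia\eta_j}$ times a cyclic shift of $m_j$. A $P$-periodic function of momentum is therefore diagonal in the discrete Fourier basis.

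Every operation of Algorithm 1 acts on the particle through such functions, and so preserves $(u,\eta)$. We may thus sample $(u,\eta)$ from its known product distribution in $\mathcal Z\Psi_0$, and run the circuit in the corresponding copy of $\mathbb C^{q^n}$. This gives exactly the same output distribution, with $O(n\log B)$ qubits for the particle.

The initial state in each copy is a product state. The circuit has $\operatorname{poly}(B)$ operations. Each is a Fourier transform, an ancilla rotation, or a phase computable from the query answer to inverse-polynomial accuracy in time $\operatorname{poly}(B,N)$. This gives the gate count in Proposition 5.
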